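# A short convergence proof for Dai's algorithm for symmetric generalized inverse eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dai's algorithm for symmetric generalized inverse eigenvalue problems with twice continuously differentiable data converges locally and quadratically, provided that its Jacobian has full rank at a solution and its pivot permutations are constant near that solution. We prove this theorem using an orthogonal projector and the product rule, with no uniqueness, perturbation or differentiability theory for QR-like decompositions. We also show that, under the usual largest-column pivoting rule, the assumption on the permutations can be dropped.

*AMS classification:* 65F18; 65H10

*Keywords:* Inverse eigenvalue problem; QR-like decomposition; Gauss–Newton method; Variable projection

## 1. Introduction

Let $\Omega\subset\mathbb R^n$ be open, and let $A,B:\Omega\to\mathbb R^{n\times n}$ be twice continuously differentiable, with $A(c)$ symmetric and $B(c)$ symmetric positive definite for every $c$. We are concerned with the following generalized inverse eigenvalue problem.

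**GIEP.** Given distinct real numbers $\mu_1,\dots,\mu_p$ and positive integers $m_1,\dots,m_p$ with sum $n$, find $c\in\Omega$ for which each $\mu_i$ is an eigenvalue of $A(c)x=\lambda B(c)x$ of multiplicity $m_i$.

Put $K_i(c)=A(c)-\mu_iB(c)$. Since a symmetric definite pencil is diagonalizable, $c^*$ is a solution exactly when

$$\operatorname{rank}K_i(c^*)=n-m_i,\qquad i=1,\dots,p.\tag{1}$$

Building on work of Li [8,9] and of Dai and Lancaster [4], Dai [3] proposed to solve (1) by applying the Gauss–Newton method to the trailing blocks of pivoted QR-like decompositions of the $K_i(c)$. The main result, [3, Theorem 3.2], is that this method is locally quadratically convergent if the pivot permutations are constant near $c^*$ and the Jacobian at $c^*$ has full rank. It is written out there for $m_2=\dots=m_p=1$.

The difficulty is that the computed factors are not unique and need not depend continuously on $c$. The proof in [3] deals with this through three theorems from [4,8]. These describe all QR-like decompositions of a matrix, bound the perturbation of the factors, and construct a local decomposition whose trailing block has a first-order expansion with quadratic remainder. The proof then compares a decomposition at $c^*$, a nearby one at the current iterate, the one actually computed, and a local extension of the last. Smooth QR decompositions are also the basis of the more recent QR methods for quadratic and polynomial inverse eigenvalue problems [11,12].

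The proof given here needs none of these three theorems. Multiplying the residual and the Jacobian by one matrix with orthonormal columns leaves the step unchanged, and turns both into explicit smooth functions of $c$. The product rule shows that, at $c^*$, the second function is the derivative of the first. Quadratic convergence follows at once. A separate short argument removes the assumption of constant permutations when the pivoting rule of Businger and Golub [1] is used.

The two smooth functions are known objects in separable least squares. They are the variable projection residual of Golub and Pereyra [6] and Kaufman's simplified Jacobian [7]. It is also known that Kaufman's simplification retains quadratic convergence at a nondegenerate zero of the residual; see Ruhe and Wedin [10], and [2] for a recent analysis. For a simple eigenvalue, expressing the derivative of the last diagonal entry through approximate left and right null vectors is familiar from Kublanovskaya's method; see [5]. Our contribution is to recognize Dai's iteration as Kaufman's, to derive a direct proof from this, and to treat changing pivots. No result of the cited papers is used in the proofs.

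Section 2 contains one algebraic lemma. Section 3 states the algorithm and proves the convergence theorems, and Section 4 gives an example in which the pivots are not locally constant.

Throughout, $\|\cdot\|$ is the Euclidean norm, $e_j$ is the $j$th coordinate vector, and $\partial_j=\partial/\partial c_j$. If $M$ has full column rank, then $M^\dagger=(M^TM)^{-1}M^T$. For matrices $Z_1,\dots,Z_p$, the vector $\operatorname{col}_i(Z_i)$ is obtained by stacking the columns of $Z_1$, then those of $Z_2$, and so on. The Kronecker product is written $\otimes$.

## 2. QR-like decomposition and projection

Let $K\in\mathbb R^{n\times n}$, let $P$ be a permutation matrix, and let $1\le m\le n$. A *QR-like decomposition* of $KP$ with index $m$ [8] has the form

$$KP=[M,\ N]=QR,\qquad Q=[W,\ U],\qquad R=\begin{pmatrix}R_{11}&R_{12}\\0&R_{22}\end{pmatrix},\tag{2}$$

where $Q$ is orthogonal, $R_{11}$ is upper triangular of order $n-m$, and $N$ and $U$ have $m$ columns. We call $P$ *admissible* for $K$ if $M$ has full column rank, or equivalently if $R_{11}$ is nonsingular. In that case we define

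$$\Pi=I-MM^\dagger,\qquad X=P\begin{pmatrix}-M^\dagger N\\ I_m\end{pmatrix}.\tag{3}$$

(For $m=n$ this means $\Pi=I$ and $X=P$.) These matrices do not depend on the choice of $Q$ and $R$.

**Lemma 2.1.** *If $P$ is admissible for $K$, then every decomposition* (2) *satisfies*

$$\Pi=UU^T,\qquad X=P\begin{pmatrix}-R_{11}^{-1}R_{12}\\ I_m\end{pmatrix},\tag{4}$$

$$KX=UR_{22},\qquad \Pi KP=[0,\ UR_{22}].\tag{5}$$

**Proof.** We have $M=WR_{11}$ and $N=WR_{12}+UR_{22}$. Hence $M^\dagger=R_{11}^{-1}W^T$, which gives (4). By (3), $KX=\Pi N$ and $\Pi KP=[0,\ \Pi N]$. By (4), $\Pi N=UR_{22}$. $\square$

## 3. The algorithm and its convergence

We attach the index $i$ to the matrices of Section 2 when $K=K_i(c)$ and $m=m_i$. The following is Algorithm 3.1 of [3], written for arbitrary multiplicities and without its stopping test.

**Algorithm 3.1.** Given $c^{(0)}$, carry out the following steps at $c=c^{(k)}$, for $k=0,1,2,\dots$

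1. For each $i$, select $P_i$ by column pivoting and compute a QR-like decomposition $K_i(c)P_i=Q_iR^{(i)}$ with index $m_i$.

2. Partition $T^{(i,j)}=Q_i^T\,\partial_jK_i(c)\,P_i$ in the same way as $R^{(i)}$. Form the vector $f$ and the matrix $J_f$ given by
$$f=\operatorname{col}_i\big(R_{22}^{(i)}\big),\qquad J_fe_j=\operatorname{col}_i\Big(T_{22}^{(i,j)}-T_{21}^{(i,j)}\big(R_{11}^{(i)}\big)^{-1}R_{12}^{(i)}\Big),\quad j=1,\dots,n.\tag{6}$$

3. Obtain $c^{(k+1)}$ from
$$J_f^TJ_f\,\big(c^{(k+1)}-c^{(k)}\big)=-J_f^Tf.\tag{7}$$

We use (6) only as a formula, and never need to know that $J_f$ is a derivative of $f$.

For fixed admissible permutations $P_1,\dots,P_p$, define a vector $g(c)$ and a matrix $G(c)$ by

$$g=\operatorname{col}_i(\Pi_iK_iX_i),\qquad Ge_j=\operatorname{col}_i\big(\Pi_i(\partial_jK_i)X_i\big),\quad j=1,\dots,n.\tag{8}$$

Our first theorem expresses the step in terms of $g$ and $G$. In particular it contains [3, Theorem 3.1], by which the step is the same for all decompositions with given permutations.

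**Theorem 3.1.** *If each $P_i$ is admissible for $K_i(c)$, then for any decompositions in Step 1,*

$$J_f^TJ_f=G(c)^TG(c),\qquad J_f^Tf=G(c)^Tg(c).\tag{9}$$

**Proof.** The lower block row of $T^{(i,j)}$ is $U_i^T(\partial_jK_i)P_i$. Thus (4) and (6) give

$$J_fe_j=\operatorname{col}_i\big(U_i^T(\partial_jK_i)X_i\big).\tag{10}$$

Let $D=\operatorname{diag}(I_{m_1}\otimes U_1,\dots,I_{m_p}\otimes U_p)$, so that $D\operatorname{col}_i(Z_i)=\operatorname{col}_i(U_iZ_i)$ and $D^TD=I$. By (10) and Lemma 2.1, $G=DJ_f$ and $g=Df$. This proves (9). $\square$

**Theorem 3.2** (Dai [3]). *Let $c^*$ solve the GIEP, and let $P_i$ be admissible for $K_i(c^*)$, $i=1,\dots,p$. Assume that*

(a) *the matrix $J_f$, formed at $c^*$ from some decompositions with these permutations, has rank $n$;*

(b) *Algorithm 3.1 uses these permutations whenever $c^{(k)}$ is sufficiently close to $c^*$.*

*Then there are $\delta,C>0$ such that, if $\|c^{(0)}-c^*\|\le\delta$, the iterates are well defined, converge to $c^*$, and satisfy*

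$$\|c^{(k+1)}-c^*\|\le C\|c^{(k)}-c^*\|^2,\qquad k=0,1,2,\dots$$

**Proof.** Near $c^*$ the matrices $M_i^TM_i$ remain nonsingular. So the $P_i$ remain admissible, and (3) and (8) show that $\Pi_i$, $X_i$ and $g$ are of class $C^2$ and $G$ is of class $C^1$.

At $c^*$, the rank condition (1) and the nonsingularity of $R_{11}^{(i)}$ force $R_{22}^{(i)}=0$. By (5), $K_iX_i=0$ and $\Pi_iK_i=0$ there. Hence the first and last terms on the right of

$$\partial_j(\Pi_iK_iX_i)=(\partial_j\Pi_i)K_iX_i+\Pi_i(\partial_jK_i)X_i+\Pi_iK_i(\partial_jX_i)$$

vanish at $c^*$, and we have $g(c^*)=0$ and $g'(c^*)=G(c^*)$. With $d=c-c^*$, Taylor's formula gives

$$g(c)=G(c^*)d+O(\|d\|^2)=G(c)d+O(\|d\|^2).\tag{11}$$

By (a) and (9), $G(c^*)$ has rank $n$, so $G(c)^\dagger$ exists and is bounded near $c^*$. By (7) and (9), the step from such a point $c$ leads to $c^+=c-G(c)^\dagger g(c)$. Therefore (11) yields $\delta,C>0$ such that

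$$\|c^+-c^*\|=\big\|G(c)^\dagger\big(G(c)d-g(c)\big)\big\|\le C\|d\|^2\qquad\text{for }\|d\|\le\delta.\tag{12}$$

Decrease $\delta$ so that (b) applies in this ball and $C\delta\le\frac12$. Each step then stays in the ball and at least halves the error. $\square$

The hypotheses are those of [3, Theorem 3.2]. Admissibility at $c^*$ is required there too, since the formula for $J_f$ contains $(R_{11}^{(i)})^{-1}$. The proof of that theorem is therefore complete, and what follows is an extension of it.

The usual pivoting rule [1] chooses, at each of the $n-m$ elimination steps, a column of largest norm in the part of the matrix not yet reduced. Later steps only permute the remaining columns of that part and transform them orthogonally. Hence, however ties are broken, the entries of $R$ satisfy

$$|r_{jj}|\ge|r_{st}|\qquad\text{for }1\le j\le n-m\ \text{ and }\ s,t\ge j.\tag{13}$$

**Theorem 3.3.** *Theorem 3.2 remains true if* (b) *is replaced by the assumption that every decomposition computed in Step 1 satisfies* (13), *with $m=m_i$. The permutations may then change at every iteration.*

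**Proof.** We first show that, near $c^*$, only permutations admissible for $K_i(c^*)$ can be selected for $K_i(c)$. Otherwise, since there are finitely many permutations, a single inadmissible $P$ occurs in decompositions $K_i(c_\nu)P=Q_\nu R_\nu$ satisfying (13), with $c_\nu\to c^*$. Along a subsequence the orthogonal matrices $Q_\nu$ converge. In the limit we obtain a QR-like decomposition $K_i(c^*)P=QR$ satisfying (13). As $P$ is inadmissible, $r_{jj}=0$ for some $j\le n-m_i$. Rows $j,\dots,n$ of $R$ then vanish, so $\operatorname{rank}K_i(c^*)<n-m_i$, contrary to (1).

Next, (a) holds for every admissible choice of permutations at $c^*$. Indeed, for any such choice $R_{22}^{(i)}=0$, so $U_i^TK_i(c^*)=0$ and $K_i(c^*)X_i=0$. Both $U_i$ and $X_i$ have rank $m_i$, and $K_i(c^*)$ is symmetric, so the columns of each form a basis of $\ker K_i(c^*)$. By (10), $J_fh=0$ is equivalent to

$$u^T\Big(\sum_{j=1}^nh_j\,\partial_jK_i(c^*)\Big)x=0\qquad\text{for all }i\text{ and all }u,x\in\ker K_i(c^*).\tag{14}$$

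This condition does not involve the permutations.

Thus the one-step estimate (12) holds for each of the finitely many admissible choices $(P_1,\dots,P_p)$. Take the largest $C$ and the smallest $\delta$. Then decrease $\delta$ so that only these choices occur in the ball and $C\delta\le\frac12$. The conclusion follows as before. $\square$

## 4. An example

Assumption (b) can fail even for an affine problem of order two.

**Example 4.1.** Let

$$A(c)=\begin{pmatrix}c_1&c_2\\c_2&0\end{pmatrix},\qquad B(c)=I,$$

and prescribe the simple eigenvalues $\mu=\pm1$. Then $c^*=(0,1)^T$ is a solution. The squared norms of the two columns of $A(c)-\mu I$ differ by $c_1(c_1-2\mu)$, which changes sign at $c_1=0$. Largest-column pivoting therefore selects both permutations in every neighbourhood of $c^*$, and Theorem 3.2 does not apply.

On the other hand, the kernel of $A(c^*)-\mu I$ is spanned by $(1,\mu)^T$. Condition (14) becomes $h_1+2h_2=h_1-2h_2=0$, which forces $h=0$. Hence (a) holds, and Theorem 3.3 gives quadratic convergence from every starting point sufficiently close to $c^*$.
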